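# A Short Proof for the Wei–Wolkowicz Generator of Hard Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Strict Complementarity, Instance Generation, Sums of Squares.

### Abstract

A solvable linear program always has a strictly complementary optimal pair, but a semidefinite program, SDP, need not. Wei and Wolkowicz gave an algorithm that generates SDP instances with a prescribed strict complementarity gap $g$.

We give a short, self-contained proof that their algorithm is correct. Once the matrix variables are factored, each objective function differs from a constant by a sum of squares, and the theorem follows from two substitutions. The only property of positive semidefinite matrices that we use is the existence of square roots. For generated instances that have a central path, the same computation shows that exactly $g$ pairs of eigenvalues on the path have order $\sqrt{\mu}$, where $\mu$ is the barrier parameter.

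## 1 Introduction

In linear programming, a finite optimal value guarantees a strictly complementary pair of optimal solutions. In Semidefinite Programming, SDP, such a pair may not exist even when both optima are attained and there is no duality gap. Wei and Wolkowicz [10] call these problems *hard instances*. Their main theorem, [10, Theorem 2.4], says that a simple algorithm produces instances in which strict complementarity fails by a prescribed amount. In this paper we simplify the proof of that theorem.

We work with the primal problem

$$
\text{(PSDP)}\qquad \min\ \{\operatorname{trace} CX \ :\ \mathcal A(X)=b,\ X\succeq 0\} \tag{1.1}
$$

and the dual problem

$$
\text{(DSDP)}\qquad \max\ \{b^Ty \ :\ \mathcal A^*(y)+Z=C,\ Z\succeq 0\}. \tag{1.2}
$$

Here $C,X,Z,A_1,\dots,A_m$ lie in the space $\mathcal S^n$ of real symmetric matrices of order $n$, and $b,y\in\mathbb R^m$. The constraint map and its adjoint are $\mathcal A(X)=(\operatorname{trace}A_iX)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA_i$. We write $\mathcal R$ for the range and $\|\cdot\|$ for the Frobenius norm.

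The proof in [10] combines complementary slackness and block elimination with a characterization of maximal complementarity by ranges, see [4, 6]. Mohammadisiahroudi, Fakhimi, Augustino and Terlaky [7, Theorem 3.3] prove the corresponding result for their version of the generator, arguing by contradiction from a maximally complementary solution. Recently, Pataki [8] found a normal form for all hard instances. It certifies the two maximal ranks by two facial reduction sequences, in the spirit of Borwein and Wolkowicz [1].

### 1.1 Outline and Contributions

In Section 2 we prove the theorem under its original hypotheses. We write the primal variable as $VV^T$ and the dual slack as $UU^T$, and we work with the factors throughout. Optimality then becomes a linear condition on $V$ and on $U$. We need no optimality theorem, no theory of maximal complementarity, no block elimination and no additional certificate.

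The ingredients are not new. Factorization is the textbook way to prove complementary slackness, and it underlies the method of Burer and Monteiro [2]. The idea of using the first constraint to bound the primal rank, and linear independence to fix the dual solution, is due to [10]. Our contribution is to reach these two steps directly from the data. Remark 2.4 compares the arguments in detail.

Section 3 is not needed for the main proof. There we repeat the computation on the central path, when it exists. This shows that two measures proposed in [10] return the correct gap near the end of the path, provided their tolerances are wide enough for the instance.

## 2 Verifying the Generated Instances

We first recall the terminology and the algorithm of [10].

**Definition 2.1** *An optimal pair $(\bar X,\bar Z)$ for (PSDP) and (DSDP) is* maximal complementary *if no optimal pair has a larger sum of ranks. For such a pair, $n-\operatorname{rank}\bar X-\operatorname{rank}\bar Z$ is the* strict complementarity gap.

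**Algorithm 2.2** ([10, Algorithm 2.3])

1. Fix integers $r>0$, $g\ge 0$, $m>1$ and $n>r+g$.

2. Split an orthogonal matrix of order $n$ as $Q=[Q_P|Q_N|Q_D]$, with $r$, $g$ and $n-r-g$ columns. For diagonal $D_X\succ0$ and $D_Z\succ 0$, put
$$X:=Q_PD_XQ_P^T,\qquad Z:=Q_DD_ZQ_D^T .$$

3. With $Y_1\succ0$, $Y_4$ symmetric and $Q_DY_2\neq0$, put
$$
A_1:=Q\begin{bmatrix}0&0&Y_2^T\\ 0&Y_1&Y_3^T\\ Y_2&Y_3&Y_4\end{bmatrix}Q^T. \tag{2.1}
$$

4. Take any $A_2,\dots,A_m\in\mathcal S^n$ for which $A_1Q_P,\dots,A_mQ_P$ are linearly independent.

5. Take any $y\in\mathbb R^m$, and put $b:=\mathcal A(X)$ and $C:=\mathcal A^*(y)+Z$.

**Theorem 2.3** *Let $(\mathcal A,b,C)$ be produced by Algorithm 2.2. Then $X$ is primal optimal, every primal optimum has its range in $\mathcal R(Q_P)$, and $(y,Z)$ is the only dual optimum. The duality gap is zero and the strict complementarity gap is $g$. In particular, the instance is hard when $g\geq 1$.*

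**Proof.** By Steps 2 and 5, $X$ and $(y,Z)$ are feasible and $XZ=0$. Let $\bar X$ and $(\bar y,\bar Z)$ be any feasible points, and factor $\bar X=VV^T$ and $\bar Z=UU^T$. Since $\mathcal A(\bar X)=b=\mathcal A(X)$ and $\mathcal A^*(y-\bar y)=\bar Z-Z$, we have

$$
\operatorname{trace}C\bar X-b^Ty=\operatorname{trace}Z\bar X=\|D_Z^{1/2}Q_D^TV\|^2, \tag{2.2}
$$

$$
b^Ty-b^T\bar y=\operatorname{trace}X\bar Z=\|D_X^{1/2}Q_P^TU\|^2. \tag{2.3}
$$

Both quantities are nonnegative, and they vanish at $\bar X=X$ and $\bar y=y$. So $X$ and $(y,Z)$ are optimal, with common value $b^Ty$.

If $\bar X$ and $(\bar y,\bar Z)$ are also optimal, then $Q_D^TV=0$ and $Q_P^TU=0$. Hence only the block $Y_1$ of (2.1) contributes to $V^TA_1V$, and $\bar ZQ_P=0$. As $Q_P^TA_1Q_P=0$ and $ZQ_P=0$, we get

$$
\|Y_1^{1/2}Q_N^TV\|^2=\operatorname{trace}A_1\bar X=\operatorname{trace}A_1X=0, \tag{2.4}
$$

$$
\sum_{i=1}^m (y_i-\bar y_i)A_iQ_P=(\bar Z-Z)Q_P=0. \tag{2.5}
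$$

By (2.4), $Q_N^TV=0$ as well, so $\mathcal R(\bar X)\subseteq\mathcal R(Q_P)$. By (2.5) and Step 4, $\bar y=y$, so $\bar Z=Z$. Thus $\operatorname{rank}\bar X+\operatorname{rank}\bar Z\le n-g$, with equality at $(X,Z)$. ∎

**Remark 2.4** Besides the two steps that appear here as (2.4) and (2.5), the proof in [10] uses the following:

1. the characterization of maximal complementary pairs by range inclusions;
2. the optimality conditions, including complementary slackness for the mixed pairs $(\bar X,Z)$ and $(X,\bar Z)$;
3. a block parametrization of $\bar X$ and of $\bar X-X$;
4. the fact that $Y\succ0$, $D\succeq0$ and $\operatorname{trace}YD=0$ force $D=0$;
5. the fact that a zero diagonal block of a positive semidefinite matrix forces zero off-diagonal blocks.

We avoid the first item by bounding the ranks of every optimal pair. The factorization replaces the other four at once. Equations (2.2) and (2.3) prove optimality and supply the necessary conditions together, and the equation $Q_N^TV=0$ leaves no off-diagonal block to eliminate.

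For $g\ge1$, the value of the gap can also be deduced from the easy direction of [8, Theorem 1]. After a change of basis that diagonalizes $Y_1$, the sequence $(Z,A_1)$ certifies the primal rank in two rounds of row elimination. That half is about as short as ours. The dual half needs a second sequence, built from matrices orthogonal to $C$ and to all the $A_i$. Algorithm 2.2 does not supply these matrices, so they must first be constructed from Step 4. The proof above needs no such construction. It applies only to this generator, whereas [8] covers all hard instances.

**Remark 2.5** Equations (2.4) and (2.5) each rest on a hypothesis that cannot be dropped, so any proof must use both. Take $n=3$, $m=2$, $r=g=1$, $Q=I$, $X=E_{11}$, $Z=E_{33}$ and $y=0$, where the $E_{ij}$ are the matrix units. Put $F=E_{13}+E_{31}$.

- If $A_1=F$ and $A_2=E_{11}$, then only the condition $Y_1\succ0$ fails. The pair $(E_{11}+E_{22},Z)$ is optimal and strictly complementary.
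- If $A_1=F+E_{22}$ and $A_2=F$, then only Step 4 fails. With $\bar y=(-1,1)^T$, the pair $(X,E_{22}+E_{33})$ is optimal and strictly complementary.

The accompanying result on Slater's condition is derived in [10] from a theorem of the alternative. It also follows from the standard Schur complement argument for Finsler's lemma [5].

**Corollary 2.6** ([10, Corollary 2.5]) *If the data of Algorithm 2.2 also satisfy $B:=[Q_P|Q_N]^TA_2[Q_P|Q_N]\succ0$, then (DSDP) is strictly feasible.*

**Proof.** Decreasing $y_2$ by $t>0$ changes the slack to $Z+tA_2$. For suitable fixed blocks $G$ and $H$,

$$
Q^T(Z+tA_2)Q=\begin{bmatrix}tB&tG\\ tG^T&D_Z+tH\end{bmatrix}.
$$

The block $tB$ is positive definite. So is its Schur complement $D_Z+t(H-G^TB^{-1}G)$ when $t$ is small. ∎

## 3 Measuring the Gap on the Central Path

Suppose that a generated instance has a *central path*. This means that for each $\mu>0$ there are feasible $X_\mu$ and $(y_\mu,Z_\mu)$ with $X_\mu Z_\mu=\mu I$. Such a path exists when both programs are strictly feasible, see e.g. [6]. Let $x_1\ge\dots\ge x_n>0$ be the eigenvalues of $X_\mu$, so that $z_i=\mu/x_i$ are those of $Z_\mu$.

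The measures in [10] are motivated by the expectation that $g$ of the pairs $(x_i,z_i)$ have order $\sqrt\mu$. Estimates of this type are known from Sturm's error bounds [9]. Da Cruz Neto, Ferreira and Monteiro [3] characterize the problems whose degenerate blocks are $O(\sqrt\mu)$ on the path. For the generated instances, the orders can be read off from the proof of Theorem 2.3.

**Proposition 3.1** *Suppose that an instance from Algorithm 2.2 has a central path. Then, for $0<\mu\le1$ and with constants depending on the instance,*

$$
(x_i,z_i)=\begin{cases}
(\Theta(1),\ \Theta(\mu)) & \text{if } i\le r,\\
(\Theta(\sqrt\mu),\ \Theta(\sqrt\mu)) & \text{if } r<i\le r+g,\\
(\Theta(\mu),\ \Theta(1)) & \text{if } i>r+g.
\end{cases} \tag{3.1}
$$

**Proof.** Factor $X_\mu=VV^T$ and $Z_\mu=UU^T$. Feasibility gives $\operatorname{trace}(X_\mu-X_1)(Z_\mu-Z_1)=0$, that is,

$$\|Z_1^{1/2}V\|^2+\|X_1^{1/2}U\|^2=n(1+\mu).$$

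Since $X_1,Z_1\succ0$, the factors $V$ and $U$ are bounded.

The sum of (2.2) and (2.3) is the duality gap $\operatorname{trace}X_\mu Z_\mu=n\mu$. So $Q_D^TV$ and $Q_P^TU$ are $O(\sqrt\mu)$. Keeping the terms that vanished in (2.4) and (2.5), we find

$$
\|Y_1^{1/2}Q_N^TV\|^2=-\operatorname{trace}\Big((Q_D^TV)^T\big(2Y_2Q_P^T+2Y_3Q_N^T+Y_4Q_D^T\big)V\Big)=O(\sqrt\mu),
$$

$$
\sum_{i=1}^m(y-y_\mu)_iA_iQ_P=U(Q_P^TU)^T=O(\sqrt\mu).
$$

By Step 4, the second line gives $y_\mu-y=O(\sqrt\mu)$, and hence $Z_\mu-Z=O(\sqrt\mu)$.

It follows that the Rayleigh quotient of $X_\mu$ is $O(\mu)$ on $\mathcal R(Q_D)$ and $O(\sqrt\mu)$ on $\mathcal R([Q_N|Q_D])$. That of $Z_\mu$ is $O(\mu)$ on $\mathcal R(Q_P)$ and $O(\sqrt\mu)$ on $\mathcal R([Q_P|Q_N])$. Both are $O(1)$ on $\mathbb R^n$.

By the Courant–Fischer theorem, an upper bound for the Rayleigh quotient on a $k$-dimensional subspace also bounds the $k$ smallest eigenvalues. This gives all the upper bounds in (3.1). The lower bounds then follow from $x_iz_i=\mu$. ∎

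On the central path, the two measures of [10, Section 3.1] take the form

$$
g_t=\big|\{i:\ T_l<z_i/x_i<T_u\}\big|,\qquad
g_s=\big|\{i:\ (x_i+z_i)/(2\sqrt\mu)\le T\}\big|,
$$

where $T_l$, $T_u$ and $T$ are tolerances.

**Corollary 3.2** *Under the assumptions of Proposition 3.1, there is a constant $K\geq1$, depending on the instance, with the following property. For any fixed $0<T_l<1/K$ and $T_u,T>K$, we have $g_t=g_s=g$ on the central path for all sufficiently small $\mu$.*

**Proof.** By (3.1), for $r<i\le r+g$ both ratios stay in a fixed interval $[1/K,K]$. For every other $i$, the first ratio tends to $0$ or $\infty$, and the second tends to $\infty$. ∎

## 4 Conclusion

We have proved the Wei–Wolkowicz theorem from two sum-of-squares identities and two substitutions, with no auxiliary lemma. When a generated instance has a central path, the same computation gives the order of every eigenvalue along it. It also shows that $g_t$ and $g_s$ are eventually exact on the path, for sufficiently wide fixed tolerances. We have not analysed the inexact iterates of a solver or the particular tolerances used in the experiments of [10].
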